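\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
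\newtheorem{notation}[theorem]{Notation}
\newtheorem{problem}[theorem]{Problem}

\title{Lower bounds on lifted approximations in convex vector optimization and on extension complexity in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After $k$ iterations, an outer approximation algorithm for a convex vector optimization problem (CVOP) holds a polytope with $\mathcal{O}(k)$ facets. A conjecture of Kwan, Sauermann and Zhao asserts that, in fixed dimension, every such polytope is a projection of one with $\mathcal{O}(\sqrt{k})$ facets. Auxiliary variables would then double the convergence exponent on every problem. We disprove the conjecture in every dimension $d\geq 14$. We also show that, for fixed $d$ and large $n$, there are $d$-dimensional polytopes with at most $n$ facets, and others with at most $n$ vertices, whose extension complexity is at least $n^{1-\mathcal{O}(\log d/\sqrt{d})}$. Both results hold for second-order cone lifts as well, and the second holds for semidefinite lifts with blocks of any fixed order. As a consequence, for every $\zeta>0$ and every block order, there is a CVOP with sufficiently many objectives on which no such lift improves the convergence exponent of the $\ell_\infty$-norm minimization algorithm by more than a factor of $1+\zeta$.
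\end{abstract}

\section{Introduction}

In a convex vector optimization problem (CVOP), several convex criteria are minimized simultaneously over a convex set. The attainable trade-offs are recorded by the \emph{upper image}, a convex set in the objective space $\R^q$. Objective space algorithms approximate this set from outside by adding one cutting halfspace after another; see \cite{Ben} for the linear case and \cite{AUU,LRU} for the convex case.

Ararat, Ulus and Umer \cite{AUU} analyzed such an algorithm, in which the cuts come from norm-minimizing scalarizations. For the Euclidean norm, they proved that the error after $k$ cuts is $\mathcal{O}(k^{2/(1-q)})$. Alshahrani \cite{Als} obtained the same rate for the $\ell_p$-norms with $1<p<\infty$. The rate is optimal because a ball cannot be approximated faster by polytopes with $k$ facets.

This notion of optimality counts inequalities in the objective space. If the approximation is to be used inside another optimization model, then it may as well be given by a \emph{lift}, that is, as a projection of a polyhedron in more variables. Such descriptions are equivalent to vector linear programs \cite{LW}. They can be far smaller: Ben-Tal and Nemirovski \cite{BN} showed that $\mathcal{O}(\log(1/\epsilon))$ inequalities suffice to approximate a ball of fixed dimension within $\epsilon$. It is therefore natural to ask whether lifts always improve substantially on cuts when the number of objectives is fixed.

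The known results point to a positive answer. The least number of inequalities in a lift of a polytope is its \emph{extension complexity}. Shitov \cite{Shi} proved that it is $\mathcal{O}(n^{2/3})$ for every $n$-gon. Kwan, Sauermann and Zhao \cite{KSZ} proved the bound $\mathcal{O}(\sqrt n)$ for polygons inscribed in a circle and for the convex hull of $n$ random points on a sphere of any fixed dimension. They put forward the conjecture that $\mathcal{O}(\sqrt n)$ holds for all $n$-vertex polytopes of fixed dimension \cite[Section 1]{KSZ}; by polarity, vertices can be replaced with facets. In the other direction, parameter counting gives the lower bound $\Omega(\sqrt n)$ for generic polytopes \cite{FRT,Pad}, and we know of no larger published bound in any fixed dimension. Extension complexity $n^{1-o(1)}$ is attained in \cite[Theorem 1.4]{KSZ}, but in a dimension that grows with $n$.

In this paper, we show that the conjecture is false. In every dimension $d\geq14$, we obtain the lower bound $n^{3/5}$ up to a logarithmic factor (Corollary~\ref{cor:14}). In general, we obtain $n^{1-\mathcal{O}(\log d/\sqrt d)}$ (Theorem~\ref{thm:high}), so no exponent below one is valid in all fixed dimensions. The polytopes are random inner and outer approximations of the set of positive semidefinite matrices of trace one. Both bounds apply to second-order cone lifts. The second also applies to semidefinite lifts with blocks of fixed order, with a constant in the exponent that depends on this order.

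The bounds are stable under perturbations, which lets us return to convergence rates. For every $\zeta>0$, we construct a CVOP, with a number of objectives depending on $\zeta$ and the block order, on which the algorithm of \cite{AUU} with the $\ell_\infty$-norm has error at most $k^{-L}$, while every lift of size $m$ has error $\Omega(m^{-(1+\zeta)L})$ (Corollary~\ref{cor:rate}). On this problem, the rate of the algorithm is nearly optimal among all lifted formulations with that block order. The result concerns particular problems and makes no claim about the worst-case rate of lifts over all CVOPs.

The proof uses the corruption method of communication complexity \cite{Raz}, which was applied to approximate lifts in \cite{BFPS,BM}. There the dimension grows. Here it stays fixed, and the accuracy increases instead. We prove a corruption inequality for the inner product on a cube in two ways. The first uses a standard Fourier estimate from incidence geometry, see for instance \cite{IJL}. The second adapts the chain rule and cut-and-paste arguments of information complexity \cite{BJKS} to the digits of real vectors. We then show that the inequality survives sampling $n$ points with an additive loss of about $1/n$. Approximating a set by a small sample is familiar from \cite{AFKK,GGR}; the loss $1/n$, in place of $1/\sqrt n$, is what allows exponents above $1/2$.

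Section~\ref{sec:prelim} gives the definitions and recalls the algorithm. The corruption inequality is introduced in Section~\ref{sec:doubling} and transferred to samples in Section~\ref{sec:sampling}. The lower bound for polytopes is proved in Section~\ref{sec:lower} and improved for high dimensions in Section~\ref{sec:high}. Section~\ref{sec:rate} treats convergence rates, Section~\ref{sec:example} discusses an explicit example, and Section~\ref{sec:concl} concludes.

\section{Preliminaries and problem definition}\label{sec:prelim}

We write $\N=\{1,2,\ldots\}$, $[n]=\{1,\ldots,n\}$ and $e=(1,\ldots,1)\T$. Logarithms are natural, $\vol$ is Lebesgue measure, and $\delta^H$ is the Hausdorff distance in the $\ell_\infty$-norm. The space of real symmetric matrices of order $p$ is $\Sym^p$, with inner product $\ip UV=\tr(UV)$. Its positive semidefinite cone is $\Sym^p_+$, and $\mathcal{D}_p=\{X\in\Sym^p_+\mid \tr X=1\}$. The average of the entries of a matrix $M$ is $\avg M$. The letters $c,C$ denote positive constants that may change between occurrences. They may depend on fixed parameters such as dimensions, but never on sample sizes, scales or accuracies.

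\begin{problem}\label{problem}
We consider the CVOP
\[
\text{minimize } \Gamma(x) \text{ with respect to } \leq_{\R^q_+} \text{ subject to } x\in\cX,
\]
where $\cX$ is a compact convex subset of a Euclidean space with nonempty interior, and $\Gamma\colon\cX\to\R^q$ has continuous convex components. Its upper image is $\cP=\Gamma(\cX)+\R^q_+$.
\end{problem}

We recall \cite[Algorithm 1]{AUU} for the $\ell_\infty$-norm, run without a stopping tolerance. It fixes a number $\gamma$ with $q\gamma>\max_{x\in\cX}e\T\Gamma(x)$, sets $S(\gamma)=\{y\mid e\T y\leq q\gamma\}$, and starts from
\[
\cP_0=\{y\in S(\gamma)\mid y_l\geq \min_{x\in\cX}\Gamma_l(x)\text{ for all } l\in[q]\}.
\]
In iteration $k\geq0$, it finds a vertex $v$ of $\cP_k$ that is farthest from $\cP\cap S(\gamma)$. Its distance is $\delta_k=\delta^H(\cP_k,\cP\cap S(\gamma))$. If $\delta_k>0$, then the dual of the scalarization provides $w$ with $\norm w_1=1$ such that
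\begin{equation}\label{eq:cut}
\{y\mid w\T y\geq w\T v+\delta_k\}
\end{equation}
is a supporting halfspace of $\cP\cap S(\gamma)$, and $\cP_{k+1}$ is the intersection of $\cP_k$ with this halfspace \cite[Proposition 3.6, Lemma 5.1]{AUU}. Otherwise, we put $\cP_{k+1}=\cP_k$. The errors $\delta_k$ are nonincreasing, and $\delta^H(\cP_k+\R^q_+,\cP)\leq\delta_k$ by \cite[Lemma 6.7]{AUU}.

\begin{definition}
Let $\ell,m\in\N$.
\begin{enumerate}[(a)]
\item An \emph{$\ell$-lift of size $m$} of a set $Q$ is a representation $Q=\pi(\mathcal{A}\cap(\Sym^\ell_+)^m)$, where $\mathcal{A}$ is an affine subspace and $\pi$ is an affine map. The least such $m$ is $\xc_\ell(Q)$.
\item For a nonnegative matrix $M$, $\rank_\ell M$ is the least $m$ such that $M$ is a sum of $m$ matrices of the form $(\ip{U_i}{V_j})_{i,j}$ with $U_i,V_j\in\Sym^\ell_+$.
\end{enumerate}
\end{definition}

For polytopes, $\xc_1$ is the extension complexity, and $\rank_1$ is the nonnegative rank. The case $\ell=2$ covers second-order cone lifts, since a second-order cone of dimension $j$ has a $2$-lift of size $\mathcal{O}(j)$. Both quantities are nonincreasing in $\ell$. The next lemma is the standard factorization result of \cite{GPT,Yan}.

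\begin{lemma}\label{lem:factor}
Let $g_1,\ldots,g_n$ be affine functions that are nonnegative on $Q$. Let $y_1,\ldots,y_n\in Q$ and $\beta_1,\ldots,\beta_n\geq0$. Then $\rank_\ell(\beta_jg_i(y_j))_{i,j}\leq\xc_\ell(Q)+1$.
\end{lemma}

\begin{proof}
Take a lift of size $m$ and replace $(\Sym^\ell_+)^m$ with its smallest face containing $\mathcal{A}\cap(\Sym^\ell_+)^m$. This face is a product of positive semidefinite cones of orders at most $\ell$, and $\mathcal{A}$ meets its relative interior. By strong conic duality, there are $c_i\geq0$ and positive semidefinite $U_{il}$ such that $g_i(\pi(V))=c_i+\sum_{l=1}^m\ip{U_{il}}{V_l}$ for every feasible $V$. Evaluate this at a preimage of $y_j$ and multiply by $\beta_j$.
\end{proof}

\begin{notation}
We set $\kappa_1=\kappa_2=0$ and $\kappa_\ell=(\ell-1)/2$ for $\ell\geq3$.
\end{notation}

The following lemma reduces blocks of fixed order to scalars. Rescaling semidefinite factors is a known device, see \cite{BDP}. We rescale by averages, so that the error does not depend on the number of blocks.

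\begin{lemma}\label{lem:blocks}
Let $M$ be a nonnegative $n\times n$ matrix and $0<\xi\leq1/2$. There is an entrywise nonnegative matrix $E$ such that
\[
\avg E\leq\xi\avg M,\qquad \rank_1(M+E)\leq C\xi^{-\kappa_\ell}\log(1/\xi)\rank_\ell M,
\]
where $C$ depends only on $\ell$.
\end{lemma}

\begin{proof}
Let $\xi'=\xi/\ell$. First, we find a set $T\supseteq\mathcal{D}_\ell$ of trace-one matrices whose eigenvalues are all at least $-\xi'$, with $\xc_1(T)\leq C\xi^{-\kappa_\ell}\log(1/\xi)$. For $\ell=1$, this is trivial. For $\ell=2$, the set $\mathcal{D}_2$ is a disc. By \cite{BN}, some polygon of extension complexity $\mathcal{O}(\log(1/\xi'))$ lies between the disc and its dilate by $1+\xi'$ about its center.

For $\ell\geq3$, choose $\mathcal{O}(\xi^{-\kappa_\ell})$ unit vectors $x$ such that every unit vector makes an acute angle $\varphi$ with $\tan^2\varphi\leq\xi'/2$ with one of them. Let $T$ be given by $\tr V=1$ and the inequalities $x\T Vx\geq0$. If $V\in T$ has least eigenvalue $-\lambda<0$, then its largest eigenvalue is at most $1+\ell\lambda$. Testing near the least eigenvector gives $\lambda\leq(1+\ell\lambda)\xi'/2$, hence $\lambda\leq\xi'$.

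For $U\in\Sym^\ell_+$, the function $V\mapsto\ip UV+\xi'\tr U$ is nonnegative on $T$. By Lemma~\ref{lem:factor},
\[
\rank_1\big(\ip{U_i}{V_j}+\xi'\tr U_i\tr V_j\big)_{i,j}\leq\xc_1(T)+1
\]
for all $U_i,V_j\in\Sym^\ell_+$.

Now consider one summand $M'=(\ip{U_i}{V_j})_{i,j}$ of $M$. Restrict all its factors to the range of $\bar V=\frac1n\sum_jV_j$, and apply mutually inverse congruences to the two families so that $\bar V$ becomes the identity. This does not change $M'$, and we may pad with zeros to restore the order $\ell$. Then $\frac1n\sum_i\tr U_i=\avg M'$ and $\frac1n\sum_j\tr V_j\leq\ell$. Hence, the matrix $(\xi'\tr U_i\tr V_j)_{i,j}$ has average at most $\xi\avg M'$. Let $E$ be the sum of these matrices over the summands.
\end{proof}

\section{A doubling inequality}\label{sec:doubling}

From now on, let $p\geq3$ and $\Omega=[-\frac12,\frac12)^p$. A \emph{rectangle} in a product of two sets is a subset of the form $A\times B$; in $\Omega\times\Omega$, we require $A$ and $B$ to be Borel. For such a rectangle $R$ and $\tau>0$, let
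\[
F_R(\tau)=\vol\{(a,b)\in R\mid \abs{a\T b}\leq\tau\}.
\]

\begin{definition}\label{def:doubling}
A number $s>0$ is a \emph{doubling exponent} for $p$ if there is a constant $C$ such that
\begin{equation}\label{eq:doubling}
F_R(\tau)\leq C(\tau/\tau')^{3/2}F_R(\tau')+C\tau^{1+s}
\end{equation}
for all rectangles $R\subseteq\Omega\times\Omega$ and all $0<\tau'\leq\tau\leq1$.
\end{definition}

\begin{remark}
The integral of $(a\T b)^2$ over $\{\abs{a\T b}\leq\tau\}$ grows like $\tau^3$, which is faster than the main term of \eqref{eq:doubling} allows. Thus, if $(a\T b)^2$ is approximated by a nonnegative combination of rectangles, then the error terms must make up the difference. This will force the number of rectangles to be large.
\end{remark}

\begin{proposition}\label{prop:fourier}
For $p\in\{3,4,5\}$, the number $s=p/2-1$ is a doubling exponent.
\end{proposition}

\begin{proof}
Let $I_R(\xi)=\int_R\exp(\mathrm{i}\xi a\T b)\,da\,db$ for $\xi\in\R$. By the Cauchy--Schwarz inequality in $a$ and Plancherel's theorem,
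\begin{equation}\label{eq:plancherel}
\abs{I_R(\xi)}\leq\min\{1,(2\pi/\abs\xi)^{p/2}\}.
\end{equation}
Fix an even smooth function $\phi$ with $1_{[-1,1]}\leq\phi\leq1_{[-2,2]}$. Write $\phi(t)=\int\psi(\xi)\exp(\mathrm{i}\xi t)\,d\xi$, where $\psi$ is an even Schwartz function. Then
\[
\Phi(\tau):=\frac1\tau\int_R\phi(a\T b/\tau)\,da\,db=\int\psi(\tau\xi)I_R(\xi)\,d\xi .
\]
Since $\psi$ is even, $\abs{\psi(\tau\xi)-\psi(\tau'\xi/2)}\leq C\min\{\tau^2\xi^2,1\}$. Therefore,
\[
\abs{\Phi(\tau)-\Phi(\tau'/2)}\leq C\int\min\{\tau^2\xi^2,1\}\abs\xi^{-p/2}\,d\xi\leq C\tau^{p/2-1},
\]
where the integral converges because $1<p/2<3$. Finally, $F_R(\tau)\leq\tau\Phi(\tau)$ and $\Phi(\tau'/2)\leq2F_R(\tau')/\tau'$. Hence, $F_R(\tau)\leq2(\tau/\tau')F_R(\tau')+C\tau^{p/2}$.
\end{proof}

\begin{remark}\label{rem:density}
Estimate \eqref{eq:plancherel} holds for every $p\geq3$. Thus, for independent uniform $a,b\in\Omega$, the variable $a\T b$ has a bounded continuous density. This density is positive near zero, because each $a_ib_i$ has a density that is bounded below by a positive constant near zero.
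\end{remark}

\section{Stability under sampling}\label{sec:sampling}

In this section, $X$ and $Y$ are sets with at most $N$ elements each, where $N\geq4$, and $G,H\subseteq X\times Y$. Given probability measures $\mu$ on $X$ and $\nu$ on $Y$, we say that $(\mu,\nu)$ has property $\mathrm{D}(\Lambda,\eta)$ if
\[
(\mu\times\nu)(H\cap R)\leq\Lambda\,(\mu\times\nu)(G\cap R)+\eta\qquad\text{for every rectangle }R.
\]
We use the following form of the Chernoff bound. If $\hat h$ is the mean of $k$ independent Bernoulli variables with parameter $h$, and $\delta>0$, then each of the events
\begin{equation}\label{eq:chernoff}
\hat h>2h+\delta,\qquad h>2\hat h+\delta
\end{equation}
has probability at most $\exp(-k\delta/2)$.

\begin{lemma}\label{lem:sampling}
Suppose that $(\mu,\nu)$ has property $\mathrm{D}(\Lambda,\eta)$ with $\Lambda\geq1$. Let $\nu_n$ be the empirical measure of $n\leq N$ independent samples from $\nu$. With probability at least $1-1/N$, the pair $(\mu,\nu_n)$ has property $\mathrm{D}(200\Lambda,\eta')$, where
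\[
\eta'=C\Big(\eta+\frac{\Lambda\log^2N}{n}\Big)\log N
\]
and $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $\Delta$ range over the numbers $2^{-i}$ with $0\leq i\leq\lceil\log_2n\rceil$. For each $\Delta$, set
\[
\delta=\frac{\Delta}{100\Lambda},\qquad k=\Big\lceil\frac{8\log N}{\delta}\Big\rceil .
\]
For a list $W$ of at most $k$ elements of $X$ and for $b\in Y$, let $k\hat h(b)$ and $k\hat g(b)$ be the numbers of entries $a$ of $W$ with $(a,b)\in H$ and $(a,b)\in G$, respectively. Define
\[
B_{\Delta,W}=\{b\in Y\mid \hat h(b)\geq\Delta/3,\ \hat g(b)\leq3\delta\}.
\]
There are at most $N^{2k}$ lists for each $\Delta$. By \eqref{eq:chernoff} and a union bound, with probability at least $1-1/N$,
\begin{equation}\label{eq:uniform}
\nu_n(B_{\Delta,W})\leq2\nu(B_{\Delta,W})+\frac{12k\log N}{n}\qquad\text{for all }\Delta,W.
\end{equation}
We assume \eqref{eq:uniform} for the rest of the proof.

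Fix $A\subseteq X$ and let $h(b)=\mu\{a\in A\mid(a,b)\in H\}$ and $g(b)=\mu\{a\in A\mid(a,b)\in G\}$. It suffices to bound $\int(h-200\Lambda g)^+d\nu_n$. Fix $\Delta$, draw $k$ independent points from $\mu$, and let $W$ list those that lie in $A$. Since $4N\exp(-k\delta/2)<1$, there is an outcome such that, for every $b\in Y$,
\[
\hat h\leq2h+\delta,\qquad h\leq2\hat h+\delta,\qquad \hat g\leq2g+\delta,\qquad g\leq2\hat g+\delta .
\]
Take this $W$. On $B_{\Delta,W}$, we have $h\geq(\Delta/3-\delta)/2\geq0.16\Delta$ and $\Lambda g\leq7\Lambda\delta=0.07\Delta$. Property $\mathrm{D}(\Lambda,\eta)$, applied to $A\times B_{\Delta,W}$, now gives $\nu(B_{\Delta,W})\leq12\eta/\Delta$.

On the other hand, suppose that $\Delta\leq h(b)<2\Delta$ and $h(b)>200\Lambda g(b)$. Then $g(b)<\delta$, so $\hat g(b)\leq3\delta$. Also, $\hat h(b)\geq(\Delta-\delta)/2\geq\Delta/3$. Hence, $b\in B_{\Delta,W}$. By \eqref{eq:uniform}, such points contribute at most
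\[
2\Delta\Big(\frac{24\eta}{\Delta}+\frac{12k\log N}{n}\Big)\leq C\Big(\eta+\frac{\Lambda\log^2N}{n}\Big)
\]
to the integral. Points with $h(b)<1/n$ contribute at most $1/n$. Summing over the $\mathcal{O}(\log N)$ values of $\Delta$ completes the proof.
\end{proof}

\section{Lower bound on the size of lifts}\label{sec:lower}

For a doubling exponent $s$ and a block order $\ell$, let
\[
\theta_\ell=\frac{s-3\kappa_\ell}{1+s}.
\]
All our lower bounds follow from the next theorem.

\begin{theorem}\label{thm:matrix}
Let $s$ be a doubling exponent for $p$. Let $a_1,\ldots,a_n,b_1,\ldots,b_n$ be independent and uniform in $\Omega$, and set $\tau=n^{-1/(1+s)}$. There are positive constants $\lambda$, $C$ and $c_\ell$, $\ell\in\N$, such that the following holds with probability at least $1-Cn^{-s/(1+s)}$ for all large $n$. Every matrix $M$ with
\begin{equation}\label{eq:close}
(a_i\T b_j)^2\leq M_{ij}\leq(a_i\T b_j)^2+\lambda^2\tau^2,\qquad i,j\in[n],
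\end{equation}
satisfies $\rank_\ell M\geq c_\ell\, n^{\theta_\ell}/\log^6n$ for every $\ell$.
\end{theorem}

\begin{proof}
We choose $\lambda\in(0,1/2)$ at the end. Constants written with a subscript $\lambda$ may depend on it, and the others do not. Let $\rho$ be the uniform probability measure on $[n]\times[n]$ and let $t_{ij}=a_i\T b_j$. Note that $n\tau=n^{s/(1+s)}\to\infty$.

\emph{Step 1: the doubling inequality on the sample.}
Divide $\Omega$ into $N=n^p$ equal cubes. On a product of two cubes, $a\T b$ varies by at most $p/n$. Let $H$ and $G$ be the unions of the products that meet $\{\abs{a\T b}\leq\tau\}$ and $\{\abs{a\T b}\leq\lambda\tau\}$, respectively. For large $n$, we have $\abs{a\T b}\leq2\tau$ on $H$ and $\abs{a\T b}\leq2\lambda\tau$ on $G$. By \eqref{eq:doubling} at the scales $2\tau$ and $\lambda\tau$, the uniform measures on the cubes have property $\mathrm{D}(C\lambda^{-3/2},C/n)$.

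Apply Lemma~\ref{lem:sampling} to the points $b_j$ and then, with the factors exchanged, to the points $a_i$. With probability at least $1-1/n$, neither sample has two points in one cube. Regarding $H$ and $G$ as sets of index pairs, we obtain, with probability at least $1-3/n$,
\begin{equation}\label{eq:sampled}
\rho(H\cap R)\leq\Lambda\rho(G\cap R)+\eta,\qquad \Lambda=C\lambda^{-3/2},\qquad \eta=C_\lambda\frac{\log^4n}{n},
\end{equation}
for every rectangle $R\subseteq[n]\times[n]$.

If an event for $(a,b)$ has probability $\pi_0$, then its frequency among the pairs $(a_i,b_j)$ has variance at most $2\pi_0/n$. By Remark~\ref{rem:density} and Chebyshev's inequality, with probability at least $1-C_\lambda/(n\tau)$,
\begin{equation}\label{eq:counts}
\rho\{\tau/2\leq\abs{t_{ij}}\leq\tau\}\geq c_0\tau,\qquad \rho(G)\leq C\lambda\tau,
\end{equation}
where $c_0>0$ depends only on $p$. From now on, assume \eqref{eq:sampled} and \eqref{eq:counts}.

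\emph{Step 2: reduction to nonnegative rank.}
Let $M$ satisfy \eqref{eq:close}; its entries are at most $p^2$. Lemma~\ref{lem:blocks} with $\xi=\lambda^3\tau^3/p^2$ gives $M'=M+E$ with $\avg E\leq\lambda^3\tau^3$ and
\begin{equation}\label{eq:r}
r:=\rank_1M'\leq C_{\lambda,\ell}\,\tau^{-3\kappa_\ell}\log n\,\rank_\ell M.
\end{equation}
The entries of $M'$ are at most $Cn^2$. Let $H'\subseteq H$ consist of the pairs with $\tau/2\leq\abs{t_{ij}}\leq\tau$ and $E_{ij}\leq\tau^2$. If $\lambda^3\leq c_0/2$, then Markov's inequality gives $\rho(H')\geq c_0\tau/2$. On $H'$, we have $\tau^2/4\leq M'_{ij}\leq3\tau^2$. On $G$, we have $M_{ij}\leq5\lambda^2\tau^2$. Consequently,
\begin{equation}\label{eq:integrals}
\int_{H'}M'\,d\rho\geq\frac{c_0}{8}\tau^3,\qquad \int_GM'\,d\rho\leq C\lambda^3\tau^3 .
\end{equation}

\emph{Step 3: the contribution of one term.}
Let $(\alpha_i\beta_j)_{i,j}$ be one of the $r$ nonnegative rank-one summands of $M'$. Scale it so that $\max_i\alpha_i=1$; then $\beta_j\leq Cn^2$. The rows with $\alpha_i\leq n^{-5}$ contribute at most $Cn^{-3}\leq C\tau^2\eta$ to its integral. Divide the other rows into $\mathcal{O}(\log n)$ classes $I$, on each of which $v<\alpha_i\leq2v$ for some $v$.

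For such a class, let $J=\{j\mid\beta_j\leq3\tau^2/v\}$. Every pair of $H'$ with row in $I$ has its column in $J$. On $I\times J$, the summand is $6\tau^2$ times a product of two $[0,1]$-valued functions. Such a product is an average of indicators of rectangles, so \eqref{eq:sampled} applies to it. Summing over the classes gives
\[
\int_{H'}\alpha_i\beta_j\,d\rho\leq\Lambda\int_G\alpha_i\beta_j\,d\rho+C\tau^2\eta\log n .
\]

We add these inequalities over the $r$ summands and use \eqref{eq:integrals} to get
\[
\frac{c_0}{8}\tau^3\leq C\lambda^{3/2}\tau^3+C_\lambda\, r\tau^2\frac{\log^5n}{n}.
\]
Fix $\lambda$ so small that also $C\lambda^{3/2}\leq c_0/16$. Then $r\geq c_\lambda n\tau/\log^5n$. The assertion follows from \eqref{eq:r}, since $n\tau^{1+3\kappa_\ell}=n^{\theta_\ell}$.
\end{proof}

\begin{theorem}\label{thm:polytopes}
Let $s$ be a doubling exponent for $p$, let $d\geq p(p+1)/2-1$, and let $\ell\in\N$. For all large $n$, there are a $d$-dimensional polytope with at most $n$ vertices and a $d$-dimensional polytope with at most $n$ facets, each satisfying $\xc_\ell\geq cn^{\theta_\ell}/\log^6n$.
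\end{theorem}

\begin{proof}
Fix a simplex $\Sigma\supseteq\mathcal{D}_p$ in the hyperplane of trace-one matrices. For the points of Theorem~\ref{thm:matrix}, let
\[
X_j=\frac{b_jb_j\T}{\norm{b_j}_2^2},\qquad Q^{\mathrm{in}}=\conv\{X_1,\ldots,X_n\},\qquad Q^{\mathrm{out}}=\{X\in\Sigma\mid a_i\T Xa_i\geq0\text{ for all }i\in[n]\}.
\]
For large $n$, both polytopes almost surely have dimension $p(p+1)/2-1$. Both contain all $X_j$, and the functions $g_i(X)=a_i\T Xa_i$ are nonnegative on both. Since $\norm{b_j}_2^2\,g_i(X_j)=(a_i\T b_j)^2$, Lemma~\ref{lem:factor} and Theorem~\ref{thm:matrix} give the lower bound.

To reach dimension $d$, take iterated pyramids. This does not decrease $\xc_\ell$, because the base of a pyramid is an affine section of it. The resulting polytopes have at most $n+d+1$ vertices and facets, respectively. Replacing $n$ with $n-d-1$ finishes the proof.
\end{proof}

Taking $p=5$ and $s=3/2$ from Proposition~\ref{prop:fourier}, we have $\theta_2=3/5$. This disproves the conjecture of \cite{KSZ}.

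\begin{corollary}\label{cor:14}
For every $d\geq14$ and all large $n$, there is a $d$-dimensional polytope $Q$ with at most $n$ vertices such that $\xc_1(Q)\geq\xc_2(Q)\geq cn^{3/5}/\log^6n$. The same holds with facets in place of vertices.
\end{corollary}

\section{Improved lower bound in high dimensions}\label{sec:high}

The integral in the proof of Proposition~\ref{prop:fourier} diverges for $p\geq6$. In this section, we use a different argument to obtain doubling exponents that tend to infinity with $p$. It leads to the following theorem.

\begin{theorem}\label{thm:high}
There is an absolute constant $C_0$ with the following property. For all $d\geq2$ and $\ell\in\N$, and all sufficiently large $n$, there is a $d$-dimensional polytope $Q$ with at most $n$ vertices such that
\[
\xc_\ell(Q)\geq n^{1-C_0\ell\log d/\sqrt d}.
\]
The same holds with facets in place of vertices.
\end{theorem}

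The proof needs three lemmas about digit expansions.

\begin{notation}\label{not:digits}
Let $K=2^{21}$, $D=10^5Kp$, $J\in\N$ and $\omega=pD^{-J}$. For $a\in\Omega$, the \emph{digits} of its $i$th coordinate are the base-$D$ digits of $a_i+\frac12$ after the radix point. A \emph{slot} is a pair $(j,i)\in[J]\times[p]$, and slots are ordered lexicographically. The slot $(j,i)$ holds digit $j$ of $a_i$, denoted by $x$, and digit $J+1-j$ of $b_i$, denoted by $y$.

Given a slot, let $\bar a$ arise from $a$ by keeping the digits in earlier slots and setting all other digits to zero. Let $\bar b$ arise from $b$ by keeping only the digits in later slots. Put
\[
f=\Big\lfloor\frac{a\T\bar b}{\omega}\Big\rfloor,\qquad g=\Big\lfloor\frac{\bar a\T(b-\bar b)}{\omega}\Big\rfloor,\qquad z(a,b)=f+g+\frac{xy}{pD}.
\]
The \emph{type} of $(a,b)$ is $(\bar a,\bar b,x,f,y,g)$.
\end{notation}

Once $\bar a$ and $\bar b$ are fixed, $(x,f)$ depends only on $a$, and $(y,g)$ depends only on $b$. Hence, the types partition any rectangle into finitely many rectangles. The first lemma shows that the type nearly determines the inner product.

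\begin{lemma}\label{lem:height}
For every slot and all $a,b\in\Omega$, we have $0\leq a\T b/\omega-z(a,b)<4$.
\end{lemma}

\begin{proof}
Write $a\T b=a\T\bar b+\bar a\T(b-\bar b)+(a-\bar a)\T(b-\bar b)$. The vectors $a-\bar a$ and $b-\bar b$ are nonnegative. In a coordinate $i'<i$, their entries are less than $D^{-j}$ and $D^{j-J}$. In a coordinate $i'>i$, they are less than $D^{1-j}$ and $D^{j-J-1}$. In both cases, the product is less than $D^{-J}$. In coordinate $i$, the product is $D^{-J-1}(x+u)(y+u')$ with $u,u'\in[0,1)$. Therefore,
\[
0\leq(a-\bar a)\T(b-\bar b)-D^{-J-1}xy<(p+1)D^{-J}\leq2\omega .
\]
Since $D^{-J-1}=\omega/(pD)$ and the two floors lose less than one each, the claim follows.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $(a,b)$ be uniform on a Borel set $S\subseteq\Omega\times\Omega$ with $\vol S\geq\exp(-10^{-4}pJ)$. There is a slot for which both the law of $x$ given $(\bar a,b)$ and the law of $y$ given $(a,\bar b)$ have expected total variation distance at most $0.01$ from the uniform law on $\{0,\ldots,D-1\}$.
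\end{lemma}

\begin{proof}
The relative entropy of $(a,b)$ with respect to Lebesgue measure on $\Omega\times\Omega$ is $\log(1/\vol S)\leq10^{-4}pJ$. For each slot, consider the expected relative entropy of the law of $x$ given $(\bar a,b)$ with respect to the uniform law. By the chain rule, the sum of these quantities over all slots is at most $10^{-4}pJ$. Going through the slots in reverse order gives the same bound for $y$ given $(a,\bar b)$. Since there are $pJ$ slots, both quantities are at most $2\cdot10^{-4}$ for one of them. Pinsker's and Jensen's inequalities give the assertion.
\end{proof}

The third lemma exchanges the partners in two pairs so as to move their inner products close to zero.

\begin{lemma}\label{lem:exchange}
Let $R$ be a rectangle and $z_0$ an integer with $\abs{z_0}\leq10K$. Then the set $S=\{(a,b)\in R\mid z_0\leq a\T b/\omega<z_0+1\}$ satisfies
\[
\vol S\leq50F_R(10\omega)+\exp(-10^{-4}pJ).
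\]
\end{lemma}

\begin{proof}
We may assume that Lemma~\ref{lem:entropy} applies to $S$, and we fix the slot that it provides. By Lemma~\ref{lem:height},
\begin{equation}\label{eq:zS}
z_0-4<z(a,b)<z_0+1\qquad\text{on }S.
\end{equation}
Let $\Delta=D/100$ and $\Delta'=100pz_0$. These are integers with $\abs{\Delta'}\leq D/100$ and $\Delta\Delta'/(pD)=z_0$.

Let $(a^1,b^1)$ be uniform on $S$, with digits $x_1,y_1$ in the slot. Given $(\bar a,b^1)$, the laws of $x_1$ and $x_1+\Delta$ have expected total variation distance at most $0.01+0.01+\Delta/D=0.03$. Using a maximal coupling, draw $x'$ with the conditional law of $x_1$ so that $x'=x_1+\Delta$ with probability at least $0.97$. Then draw $a'$ from the conditional law of $a^1$ given $\bar a$, $b^1$ and the digit $x'$. The pair $(a',b^1)$ is again uniform on $S$.

In the same way, resample the second point with the shift $\Delta'$, and then the first point again with the shift $\Delta$. We obtain four pairs
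\[
(a^1,b^1),\quad(a',b^1),\quad(a',b^2),\quad(a^2,b^2).
\]
Each is uniform on $S$, and all have the same $\bar a$ and $\bar b$. With probability at least $0.91$, their digits satisfy
\begin{equation}\label{eq:success}
x'=x_1+\Delta,\qquad y_2=y_1+\Delta',\qquad x_2=x'+\Delta .
\end{equation}
On this event, the definition of $z$ gives
\begin{align*}
z(a^1,b^2)&=z(a^1,b^1)-z(a',b^1)+z(a',b^2)-z_0,\\
z(a^2,b^1)&=z(a^2,b^2)-z(a',b^2)+z(a',b^1)-z_0 .
\end{align*}
By \eqref{eq:zS}, both values lie in $(-9,6)$. By Lemma~\ref{lem:height}, every pair having the type of $(a^1,b^2)$ or of $(a^2,b^1)$ satisfies $\abs{a\T b}\leq10\omega$.

Let $\mathcal{C}$ be the set of pairs of types taken by $(a^1,b^1)$ and $(a^2,b^2)$ with positive probability on the event \eqref{eq:success}. For an element of $\mathcal{C}$, let $A_1\times B_1$ and $A_2\times B_2$ be the corresponding parts of $R$, and put $\alpha_k=\vol A_k$ and $\beta_k=\vol B_k$. The element has probability at most $\min\{\alpha_1\beta_1,\alpha_2\beta_2\}/\vol S$. Hence,
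\begin{equation}\label{eq:cutpaste}
\frac{\vol S}{2}\leq\sum_{\mathcal{C}}\sqrt{\alpha_1\beta_1\alpha_2\beta_2}\leq\frac12\sum_{\mathcal{C}}(\alpha_1\beta_2+\alpha_2\beta_1).
\end{equation}

The set $A_1\times B_2$ is the part of $R$ with type $(\bar a,\bar b,x_1,f_1,y_2,g_2)$, and it lies in $\{\abs{a\T b}\leq10\omega\}$. This type determines $y_1$ and $x_2$ by \eqref{eq:success}. By \eqref{eq:zS}, it leaves at most five choices for each of the integers $g_1$ and $f_2$. Thus, it arises from at most $25$ elements of $\mathcal{C}$, and $\sum_{\mathcal{C}}\alpha_1\beta_2\leq25F_R(10\omega)$. The same bound holds for $\sum_{\mathcal{C}}\alpha_2\beta_1$. Substituting in \eqref{eq:cutpaste} finishes the proof.
\end{proof}

\begin{proposition}\label{prop:entropy}
Define $s$ by $1+s=10^{-4}p/\log(10^5Kp)$. If $p$ is so large that $s\geq1$, then $s$ is a doubling exponent for $p$.
\end{proposition}

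\begin{proof}
Let $\tau_J=10K\omega=10^{-4}D^{1-J}$. We sum Lemma~\ref{lem:exchange} over the at most $21K$ values of $z_0$. Since $1050K\leq K^{3/2}$ and $\exp(-10^{-4}pJ)=D^{-J(1+s)}$, we obtain
\begin{equation}\label{eq:onestep}
F_R(\tau)\leq K^{3/2}F_R(\tau/K)+C\tau^{1+s}
\end{equation}
for $\tau=\tau_J$ and every rectangle $R$.

For an arbitrary $\tau\leq10^{-4}$, choose $J$ such that $\varrho=\tau_J/\tau\in(1/D,1]$. We have $\varrho A\subseteq\Omega$ and $F_{\varrho A\times B}(\varrho t)=\varrho^pF_{A\times B}(t)$ for all $t>0$. Hence, \eqref{eq:onestep} holds for $\tau$ with a larger $C$. For $\tau>10^{-4}$, it is trivial after enlarging $C$ again.

Given $\tau'\leq\tau$, iterate \eqref{eq:onestep} $j=\lceil\log_K(\tau/\tau')\rceil$ times. This yields
\[
F_R(\tau)\leq K^{3j/2}F_R(\tau')+C\tau^{1+s}\sum_{i\geq0}K^{(1/2-s)i}.
\]
The series converges and $K^j\leq K\tau/\tau'$, so \eqref{eq:doubling} follows.
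\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
For bounded $d$, we can choose $C_0$ so that the exponent is negative. Otherwise, let $p$ be the largest integer with $p(p+1)/2-1\leq d$, and take $s$ from Proposition~\ref{prop:entropy}. Then $1+s\geq c\sqrt d/\log d$ for an absolute constant $c$. Moreover,
\begin{equation}\label{eq:theta}
\theta_\ell=1-\frac{1+3\kappa_\ell}{1+s}>1-\frac{2\ell}{1+s}.
\end{equation}
Apply Theorem~\ref{thm:polytopes}. The strict inequality absorbs the constant and the logarithmic factor.
\end{proof}

\section{Convergence rates of cuts and lifts}\label{sec:rate}

The polytope $\cP_k$ has at most $k+q+1$ facets. If the conjecture of \cite{KSZ} were true, then an error bound $\delta_k=\mathcal{O}(k^{-L})$ would always yield linear lifts of size $m$ with error $\mathcal{O}(m^{-2L})$. In this section, we construct single problems on which this fails at all small accuracies.

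\begin{theorem}\label{thm:rate}
Let $s$ be a doubling exponent for $p$, let $q=p(p+1)/2$, and let $L\geq1$. There is an instance of Problem~\ref{problem} with $q$ objectives for which the following statements hold.
\begin{enumerate}[(a)]
\item Every run of the $\ell_\infty$-norm minimization algorithm satisfies $\delta_k\leq k^{-L}$ for all $k\geq1$.
\item Whenever $0<\theta<\theta_\ell$, there is $c>0$ such that every nonempty set $Q\subseteq\R^q$ with an $\ell$-lift of size $m$ satisfies $\delta^H(Q,\cP)\geq cm^{-(L+2)/\theta}$.
\end{enumerate}
\end{theorem}

We first describe the instance. Choose a basis $E_1,\ldots,E_q$ of $\Sym^p$ consisting of positive semidefinite matrices whose sum is the identity. Any basis of positive semidefinite matrices can be brought to this form by a congruence. Define the linear isomorphism $y(X)=(\ip{E_l}{X})_{l\in[q]}$, and define $u(a)\in\R^q$ by $aa\T=\sum_lu_l(a)E_l$. Then
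\[
e\T y(X)=\tr X,\qquad u(a)\T y(X)=a\T Xa,\qquad y(\Sym^p_+)\subseteq\R^q_+ .
\]
Fix $\sigma>0$ such that $\sigma\norm{u(a)}_\infty\leq1/2$ on $\Omega$. Let $a_1,b_1,a_2,b_2,\ldots$ be independent and uniform in $\Omega$. Put
\begin{gather*}
\sigma_i=\sigma i^{-L},\qquad w_i=e+\sigma_iu(a_i)\quad(i\in\N),\qquad w_\infty=e,\\
\cP=\{y\in\R^q_+\mid w_i\T y\geq1\text{ for all }i\in\N\cup\{\infty\}\}.
\end{gather*}
All entries of the $w_i$ lie in $[\frac12,\frac32]$. Hence, $\cP$ contains every $y\geq0$ with $e\T y\geq2$. It follows that $\cP$ is the upper image of the problem with $\cX=\{y\in\cP\mid e\T y\leq4\}$ and $\Gamma$ the identity. For this problem, $q\gamma>4$ and $\cP_0=\R^q_+\cap S(\gamma)$.

\begin{lemma}\label{lem:cuts}
Almost surely, the following holds for every run. Whenever $\delta_k>0$, the selected vertex $v$ satisfies $e\T v<2$, and the cut is $w_i\T y\geq1$ for an index $i$ that has not been used before. Moreover, $\delta_k=(1-w_i\T v)/(w_i\T e)$.
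\end{lemma}

\begin{proof}
We first exclude ties. Fix a finite set $I\subseteq\N\cup\{\infty\}$ and $q$ of the equations $y_l=0$, $l\in[q]$, and $w_j\T y=1$, $j\in I$. Fix also distinct indices $i\in\N$ and $i'\in\N\cup\{\infty\}$ outside $I$. If the equations have a unique solution $v$, let $\hat y$ be the point of $v+\R e$ with $w_{i'}\T\hat y=1$. Then $\hat y=y(X)$ for a nonzero matrix $X$ that does not depend on $a_i$. The equation $w_i\T\hat y=1$ reads $\tr X+\sigma_ia_i\T Xa_i=1$ and has probability zero. There are countably many choices, so almost surely none of these equations holds.

We now argue by induction on $k$. If $\delta_k>0$, then $v\notin\cP$, so $e\T v<2$. Since $\cP+\R^q_+=\cP$, the distance from $v$ to $\cP$ is the least $h$ with $\hat y=v+he\in\cP$. We have $0<h\leq2/q$. Thus, $\hat y$ has positive coordinates and $e\T\hat y<4<q\gamma$. In particular, $\delta_k=h$. The vector $w$ in \eqref{eq:cut} satisfies $w\T\hat y\leq w\T v+h$, so the cut is tight at $\hat y$. As $\hat y$ is interior to $S(\gamma)$, the cut supports $\cP$ at $\hat y$.

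Near $\hat y$, the set $\cP$ is given by $\max_i(1-w_i\T y)\leq0$. The family of vectors $w_i$ is compact, and Slater's condition holds. Hence, $w$ is a nonnegative combination of those $w_i$ with $w_i\T\hat y=1$, see \cite[Section 23]{Roc}. Each such index satisfies $w_i\T v<1$ and so has not been used. The vertex $v$ is determined by coordinate hyperplanes and earlier cuts. By the first paragraph, there is exactly one such index, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By the Borel--Cantelli lemma, the conclusion of Theorem~\ref{thm:matrix} almost surely holds whenever $n$ is a sufficiently large power of two. Fix an outcome with this property for which Lemma~\ref{lem:cuts} also holds.

(a) Suppose that $\delta_k>0$. The cuts of iterations $0,\ldots,k$ have $k+1$ distinct indices, so two of them are at least $k$. Call these $i'$ and $i$, where $i$ is used later, in iteration $j\leq k$ at the vertex $v$. Then $w_{i'}\T v\geq1$ and $\norm{w_{i'}-w_i}_\infty\leq k^{-L}$. By Lemma~\ref{lem:cuts},
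\[
\delta_k\leq\delta_j\leq\frac{(w_{i'}-w_i)\T v}{w_i\T e}\leq\frac{4}{q}k^{-L}\leq k^{-L}.
\]

(b) Suppose that $\delta^H(Q,\cP)<\epsilon$. The points $y^j=y(b_jb_j\T/\norm{b_j}_2^2)$ belong to $\cP$, because they are nonnegative and
\[
e\T y^j=1,\qquad w_i\T y^j=1+\sigma_i(a_i\T b_j)^2/\norm{b_j}_2^2 .
\]
Choose $z^j\in Q$ with $\norm{z^j-y^j}_\infty\leq\epsilon$. Since $\norm{w_i}_1\leq2q$, the affine function $g_i(y)=(w_i\T y-1+2q\epsilon)/\sigma_i$ is nonnegative on $Q$. For $i,j\in[n]$, we have
\begin{equation}\label{eq:approx}
(a_i\T b_j)^2\leq\norm{b_j}_2^2\,g_i(z^j)\leq(a_i\T b_j)^2+pq\epsilon/\sigma_n .
\end{equation}
For small $\epsilon$, let $n$ be the largest power of two with $pq\epsilon/\sigma_n\leq\lambda^2n^{-2}$. Then $n\geq c\epsilon^{-1/(L+2)}$, and \eqref{eq:approx} implies \eqref{eq:close}. By Lemma~\ref{lem:factor} and Theorem~\ref{thm:matrix}, we get $m+1\geq n^\theta$ whenever $\epsilon$ is below a constant. Thus, $\epsilon\geq cm^{-(L+2)/\theta}$. For larger $\epsilon$, this holds after decreasing $c$.
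\end{proof}

\begin{corollary}\label{cor:rate}
Consider the $\ell_\infty$-norm minimization algorithm.
\begin{enumerate}[(a)]
\item For every $L\geq200$, there is a CVOP with $15$ objectives on which $\delta_k\leq k^{-L}$, while every $1$-lift or $2$-lift of size $m$ has error at least $cm^{-1.7L}$.
\item Let $\ell\in\N$, $0<\zeta<1$ and $L\geq6/\zeta$. There is a CVOP with $\mathcal{O}\big((\ell/\zeta)^2\log^2(2\ell/\zeta)\big)$ objectives on which $\delta_k\leq k^{-L}$, while every $\ell$-lift of size $m$ has error at least $cm^{-(1+\zeta)L}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $p=5$, $s=3/2$ and $\theta=0.595$. For (b), Proposition~\ref{prop:entropy} gives $1+s\geq8\ell/\zeta$ for some $p=\mathcal{O}((\ell/\zeta)\log(2\ell/\zeta))$. By \eqref{eq:theta}, we may take $\theta=1-\zeta/4$. Then $(L+2)/\theta\leq(1+\zeta/3)^2L\leq(1+\zeta)L$.
\end{proof}

\section{An explicit example}\label{sec:example}

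The problems above are random. The same argument also gives a lower bound for the explicit problem
\[
\text{minimize } y(X)\text{ with respect to }\leq_{\R^q_+}\text{ subject to }X\in\mathcal{D}_p,
\]
where $q=p(p+1)/2$ and the decision space is the hyperplane of trace-one matrices. Let $\cP=y(\mathcal{D}_p)+\R^q_+$ be its upper image.

\begin{proposition}\label{prop:example}
Let $s$ be a doubling exponent for $p$ and let $\ell\in\N$. For small $\epsilon$, every set $Q$ with $\delta^H(Q,\cP)<\epsilon$ satisfies
\[
\xc_\ell(Q)\geq c\,\epsilon^{-(s-3\kappa_\ell)/2}/\log^6(1/\epsilon).
\]
\end{proposition}

\begin{proof}
The inequality $(e+\sigma u(a))\T y\geq1$ holds on $\cP$ for every $a\in\Omega$. Hence, \eqref{eq:approx} holds with every $\sigma_i$ replaced by $\sigma$. Let $n$ be the largest integer with $pq\epsilon/\sigma\leq\lambda^2n^{-2/(1+s)}$, and take points for which the conclusion of Theorem~\ref{thm:matrix} holds. Since $n$ is of order $\epsilon^{-(1+s)/2}$, Lemma~\ref{lem:factor} gives the result.
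\end{proof}

For $p=3$, the problem has six objectives, and linear or second-order cone lifts need size $\epsilon^{-1/4}$ up to a logarithmic factor. Thus, the logarithmic size available for the ball is already impossible for positive semidefinite matrices of order three. For large $p$ and $\ell\leq cp/\log p$, Proposition~\ref{prop:entropy} gives the lower bound $\epsilon^{-c'p/\log p}$, with absolute constants $c,c'>0$. The polytope in the proof of Lemma~\ref{lem:blocks} gives the upper bound $\mathcal{O}(\epsilon^{-(p-1)/2})$, so the exponent is determined up to a factor $\mathcal{O}(\log p)$. Related earlier results exclude exact second-order cone lifts of $\Sym^3_+$ \cite{Faw19}, or bound the size of approximations as the order $p$ grows \cite{BFPS,Faw21,SP}.

\section{Conclusion}\label{sec:concl}

In fixed dimension $d$, the extension complexity of a polytope with $n$ vertices or facets can be as large as $n^{1-\mathcal{O}(\log d/\sqrt d)}$, and it can exceed $\sqrt n$ by a power of $n$ as soon as $d\geq14$. As a result, there are CVOPs with many objectives on which the $\ell_\infty$-norm minimization algorithm converges with nearly the best exponent available to any lift with blocks of fixed order. Our argument does not decide the square root conjecture in dimensions below $14$, and it gives no bound for semidefinite lifts with blocks of unrestricted order. It also leaves open whether every fixed dimension admits some exponent smaller than one.

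\begin{thebibliography}{99}

\bibitem{AFKK} N.~Alon, W.~Fernandez de la Vega, R.~Kannan, and M.~Karpinski. Random sampling and approximation of MAX-CSPs. \emph{Journal of Computer and System Sciences}, 67, 2003.

\bibitem{Als} M.~Alshahrani. Convergence rates for $\ell_p$ norm minimization in convex vector optimization. arXiv:2605.14324, 2026.

\bibitem{AUU} \c{C}.~Ararat, F.~Ulus, and M.~Umer. Convergence analysis of a norm minimization-based convex vector optimization algorithm. arXiv preprint, February 2023.

\bibitem{BJKS} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{Journal of Computer and System Sciences}, 68, 2004.

\bibitem{BN} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Mathematics of Operations Research}, 26, 2001.

\bibitem{Ben} H.~P. Benson. An outer approximation algorithm for generating all efficient extreme points in the outcome set of a multiple objective linear programming problem. \emph{Journal of Global Optimization}, 13, 1998.

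\bibitem{BFPS} G.~Braun, S.~Fiorini, S.~Pokutta, and D.~Steurer. Approximation limits of linear programs (beyond hierarchies). \emph{Mathematics of Operations Research}, 40, 2015.

\bibitem{BM} M.~Braverman and A.~Moitra. An information complexity approach to extended formulations. In \emph{Proceedings of STOC}, 2013.

\bibitem{BDP} J.~Bri\"et, D.~Dadush, and S.~Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. \emph{Mathematical Programming}, 153, 2015.

\bibitem{Faw19} H.~Fawzi. On representing the positive semidefinite cone using the second-order cone. \emph{Mathematical Programming}, 175, 2019.

\bibitem{Faw21} H.~Fawzi. On polyhedral approximations of the positive semidefinite cone. arXiv:1811.09649, 2018.

\bibitem{FRT} S.~Fiorini, T.~Rothvo{\ss}, and H.~R. Tiwary. Extended formulations for polygons. \emph{Discrete \& Computational Geometry}, 48, 2012.

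\bibitem{GGR} O.~Goldreich, S.~Goldwasser, and D.~Ron. Property testing and its connection to learning and approximation. \emph{Journal of the ACM}, 45, 1998.

\bibitem{GPT} J.~Gouveia, P.~A. Parrilo, and R.~R. Thomas. Lifts of convex sets and cone factorizations. \emph{Mathematics of Operations Research}, 38, 2013.

\bibitem{IJL} A.~Iosevich, H.~Jorati, and I.~{\L}aba. Geometric incidence theorems via Fourier analysis. arXiv:0709.3786, 2007.

\bibitem{KSZ} M.~Kwan, L.~Sauermann, and Y.~Zhao. Extension complexity of low-dimensional polytopes. \emph{Transactions of the American Mathematical Society}, 375, 2022. arXiv:2006.08836.

\bibitem{LRU} A.~L\"ohne, B.~Rudloff, and F.~Ulus. Primal and dual approximation algorithms for convex vector optimization problems. \emph{Journal of Global Optimization}, 60, 2014.

\bibitem{LW} A.~L\"ohne and B.~Wei{\ss}ing. Equivalence between polyhedral projection, multiple objective linear programming and vector linear programming. \emph{Mathematical Methods of Operations Research}, 84, 2016.

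\bibitem{Pad} A.~Padrol. Extension complexity of polytopes with few vertices or facets. \emph{SIAM Journal on Discrete Mathematics}, 30, 2016.

\bibitem{Raz} A.~A. Razborov. On the distributional complexity of disjointness. \emph{Theoretical Computer Science}, 106, 1992.

\bibitem{Roc} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Shi} Y.~Shitov. Sublinear extensions of polygons. arXiv:1412.0728, revised version, 2020.

\bibitem{SP} D.~Song and P.~A. Parrilo. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080, 2021.

\bibitem{Yan} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{Journal of Computer and System Sciences}, 43, 1991.

\end{thebibliography}

\end{document}
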